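# The Sample Cost of Fair Abstention

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much data is needed to abstain fairly. A multigroup selective classifier, as defined by Casacuberta and Kanade, has error at most $\epsilon$ and abstains on each group of a collection $\mathcal G$ at most $\epsilon$ more often than the best error-free classifier built from a class of VC dimension $d$. In standard multigroup learning, the groups add their VC dimension to $d$. We show that here they *multiply* the sample complexity by their *breadth*, the size of the largest identity submatrix of the membership matrix. For every collection of groups defined by attributes, the minimax sample complexity is $\tilde\Theta(\min\{\mathrm{br}(\mathcal G),1/\epsilon\}\cdot d/\epsilon)$, and our bounds differ by one logarithm. Every such collection has exactly one of three rates:
$$\Theta\big(d\log(1/\epsilon)/\epsilon\big),\qquad \Theta\big(d\log^2(1/\epsilon)/\epsilon\big),\qquad \tilde\Theta(d/\epsilon^2).$$

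Our main tool extends the existence of small Condorcet winning sets from rankings to arbitrary set systems of bounded breadth. We also show that fair abstention is computationally equivalent to reliable learning, however many groups there are.

## 1 Introduction

A selective classifier keeps its error small by declining to predict on some inputs. Doing so can widen disparities between groups [JSK+21]. Casacuberta and Kanade [CK25] address this with *multigroup selective classification*: a single classifier must be accurate overall, and its abstention rate within every group must compete with the best reliable classifier for that group. They construct one from calibrated multiaccuracy at accuracy $\epsilon^2/8$, or from one reliable learner per group at accuracy $\epsilon/|\mathcal G|$. They do not study sample complexity. Plain uniform convergence at those accuracies takes on the order of $(d+\mathrm{VC}(\mathcal G))/\epsilon^4$ and $d|\mathcal G|^2/\epsilon^2$ samples, respectively.

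Experience with multigroup learning suggests that the groups should be nearly free. Competing with a class on every group takes $\tilde O((d+\mathrm{VC}(\mathcal G))/\epsilon^2)$ samples [Oko26], so $s$ groups contribute only an additive $\log s$ to the dimension.

In this work we ask what a given collection of groups costs when the guarantee concerns abstention. We find that $s$ disjoint groups cost a factor of $s$. The infinitely many groups "age at most $t$" together cost a factor of $\log(1/\epsilon)$. The groups "age between $t$ and $t'$", which have VC dimension two, cost as much as *all* subsets of the domain, up to a logarithm. The reason is that the groups share one error budget. Every concept that the classifier relies on uses part of that budget, so what matters is how many concepts it takes to serve all groups at once.

First, we bound this number in terms of the breadth and the chain length of $\mathcal G$ (Section 3). Second, we turn these bounds into learners and prove matching lower bounds (Section 4). The lower bounds are worst-case over concept classes of dimension $d$, and we do not claim that the sample-optimal learner is efficient. Complete proofs are in the appendix.

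### 1.1 Related work

**Selective classification.** Reliable learning is due to Kalai, Kanade, and Mansour [KKM12]; see also [KT14]. Under arbitrary covariate shift, Goldwasser et al. [GKKM20] obtain the rate $\tilde\Theta(d/\epsilon^2)$, and Kalai and Kanade [KK21] prove an equivalence with reliable learning. Our treatment of unrestricted groups (Theorems 3.1(a) and 4.6) adapts their iterative approach. Bousquet and Zhivotovskiy [BZ21] obtain fast rates from abstention. Our use of a second ensemble to absorb sampling error is inspired by their work and by Audibert's star estimator [Aud07]. Recent work gives rates for the realizable Chow loss [Jia26] and for class-conditional error constraints [KDH26], without per-group abstention guarantees.

**Multigroup learning.** The sample bounds of [RY21, TH22, ADHL26, Oko26] depend on the groups through $\log|\mathcal G|$ or $\mathrm{VC}(\mathcal G)$. The cost of multigroup guarantees in the transductive model is studied in [BDH26].

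**Set systems.** Breadth is a one-sided form of the star number [HY15]. Brakensiek and Guruswami [BG25] call it *non-redundancy*, and show that it and chain length govern sparsification up to polylogarithmic factors in the domain size; see also [LMW26]. A sparsifier selects and reweights points. We must select whole concepts, without weights and with no dependence on the domain size.

**Committee selection.** Jiang, Munagala, and Wang [JMW20] round stable lotteries iteratively, which shows that every election has a Condorcet winning set of constant size. The constant was improved in [CLR+25, NSL25]. Theorem 3.2 follows their lottery-and-recursion scheme. Their recursion discards satisfied voters, whereas ours reduces the breadth of each voter.

## 2 Notation & Preliminaries

Let $\mathcal D$ be a distribution on $\Omega=\mathcal X\times\{0,1\}$ with marginal $\mathcal D_{\mathcal X}$. We identify concepts and groups with subsets of $\mathcal X$, and a group $g$ also with $g\times\{0,1\}$. As in [CK25], the class $\mathcal C$ contains the constants and is closed under complement. We assume that $\mathcal G$ has a nonempty member, and we make the usual measurability assumptions. We write $\log$ for the base-two logarithm.

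### 2.1 Multigroup selective classification

Two concepts $c_1,c_0\in\mathcal C$ define a *rule* $A=(c_1\times\{1\})\cup(c_0\times\{0\})$, which answers $1$ on $c_1$ and $0$ on $c_0$. For $U\subseteq\Omega$, let $U^{\rm flip}=\{(x,1-y):(x,y)\in U\}$. A rule is *reliable* if $\mathcal D(A^{\rm flip})=0$. Taking $c_+=c_1$ and $c_-=\mathcal X\setminus c_0$ identifies the reliable rules with the class $\mathsf{SC}(\mathcal C)$ of [CK25]. A reliable rule answers on mass $\mathcal D(g\cap A)$ within $g$.

**Definition 2.1** (Multigroup selective classifier [CK25]). A function $h:\mathcal X\to[0,1]\cup\{?\}$ is a $(\mathcal C,\mathcal G,\epsilon)$-*multigroup selective classifier* if

1. $\mathbb E\big[|\mathbf y-h(\mathbf x)|\cdot\mathbb 1[h(\mathbf x)\ne\,?]\big]\le\epsilon$, and
2. $\Pr[\mathbf x\in g,\ h(\mathbf x)\neq\,?]\ge\mathcal D(g\cap A)-\epsilon$ for every $g\in\mathcal G$ and every reliable rule $A$.

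Let $n_{\mathcal G}(d,\epsilon)$ be the least $n$ such that every $\mathcal C$ of VC dimension at most $d$ has a learner that, for every $\mathcal D$, outputs such an $h$ from $n$ samples with probability at least $2/3$.

### 2.2 Breadth and chain length

**Definition 2.2** (Breadth and chain length; cf. [BG25]). An *identity pattern* of size $k$ in a set family $\mathcal G$ consists of points $z_1,\dots,z_k$ and sets $g_1,\dots,g_k\in\mathcal G$ with $z_j\in g_i$ if and only if $i=j$. The *breadth* $\mathrm{br}(\mathcal G)$ is the supremum of these sizes. The *chain length* $\mathrm{cl}(\mathcal G)$ is the supremum of the lengths of sequences in $\mathcal G$ with $g_i\not\subseteq g_1\cup\dots\cup g_{i-1}$ for all $i$.

The definitions give $\mathrm{VC}(\mathcal G)\le\mathrm{br}(\mathcal G)\le\mathrm{cl}(\mathcal G)\le|\mathcal G|$.

We say that $\mathcal G$ is *defined by attributes* if every point shares its group memberships with infinitely many other points. This holds whenever $\mathcal X=\mathcal Z\times\mathcal W$, membership depends only on $\mathcal Z$, and $\mathcal W$ is infinite. Only our lower bounds use this assumption.

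## 3 Building Small Fair Ensembles

We begin with a question that involves no sampling. How many sets must we combine so that their union does as well on every group as the best single set for that group?

**Definition 3.1** (Ensemble number). Let $K(\mathcal G,\eta)$ be the least $K$ such that, for every finitely supported distribution $\mu$ on $\Omega$ and every family $\mathcal A$ of subsets of $\Omega$, some union $U$ of at most $K$ members of $\mathcal A$ satisfies
$$\mu(g\cap U)\ge\mu(g\cap A)-\eta\qquad\text{for all }g\in\mathcal G,\ A\in\mathcal A.$$

Taking the best set for each group gives $K(\mathcal G,0)\le|\mathcal G|$. The main result of this section does not depend on the number of groups.

**Theorem 3.1** (Small ensembles). *Let $\eta\in(0,1]$.*

*(a) $K(\mathcal G,\eta)\le1/\eta$. In fact, some union $U$ of at most $1/\eta$ members has $\mu(A\setminus U)\le\eta$ for all $A\in\mathcal A$.*

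*(b) If $s=\mathrm{br}(\mathcal G)\le1/\eta$, then $K(\mathcal G,\eta)=O\big(s\log\frac{2}{s\eta}\big)$.*

*(c) If $\mathrm{cl}(\mathcal G)\le H<\infty$, then $K(\mathcal G,0)\le H(H+1)$.*

Part (a) is greedy, and part (c) is an exchange argument. For part (b), one might hope that a minimal ensemble contains a large identity pattern, as a minimal hitting set does. The difficulty is that a group can be served by small contributions from many sets. We handle this by holding an election among the sets.

### 3.1 Committees for voters of bounded breadth

Let $J$ be a finite set of candidates. A *voter* is a family $\mathcal F\subseteq2^J$. Given a committee $I\subseteq J$, a candidate $j$ is *exposed* for $(\mathcal F,I)$ if some $F\in\mathcal F$ contains $j$ and is disjoint from $I$.

**Theorem 3.2** (Small committees). *Let $\mathcal F$ be a random voter with $\mathbb E[\mathrm{br}(\mathcal F)]\le s$, and let $\alpha>0$. There is a committee $I$ with $|I|\le56s/\alpha$ such that every candidate is exposed for $(\mathcal F,I)$ with probability at most $\alpha$.*

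The top segments of a ranking form a voter of breadth one. For this voter, $j$ is exposed exactly when it is preferred to every member of $I$. Thus $s=1$ and $\alpha=1/3$ recover Condorcet winning sets of constant size.

*Proof sketch.* The minimax theorem gives a lottery over small committees that rarely exposes any fixed candidate. Each draw from the lottery leaves each voter with a residual family. Identity patterns in eight independent residual families can largely be merged into one identity pattern of the original voter. Hence some draw divides the expected breadth by four, and we recurse.

To apply the theorem, we generate each voter from a random sample of $\mu$.

**Lemma 3.3.** *Let $\mu$ be a finitely supported distribution and $\Delta\in(0,1]$. For $j$ in a finite set $J$, let $B_j\subseteq g_j\in\mathcal G$ with $\mu(B_j)\ge\Delta$. There is $I\subseteq J$ with $|I|\le448\,\mathrm{br}(\mathcal G)$ such that $\mu\big(g_j\cap\bigcup_{i\in I}B_i\big)\ge\Delta/4$ for every $j\in J$.*

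## 4 Learning to Abstain Fairly from Few Samples

We now state our main results. In Theorems 4.1 and 4.2 and Corollary 4.5, $\mathcal G$ is defined by attributes, $d\ge3$, and $\epsilon$ is below a universal constant.

**Theorem 4.1** (Breadth determines the sample cost). *Let $b=\min\{\mathrm{br}(\mathcal G),1/\epsilon\}$ and $L=\log\frac2{b\epsilon}$. With universal constants,*
$$\Omega\Big(\frac{bLd}{\epsilon}\Big)\le n_{\mathcal G}(d,\epsilon)\le O\Big(\frac{bLd}{\epsilon}\log\frac1\epsilon\Big).$$
*The upper bound uses deterministic classifiers with values in $\{0,1,?\}$, and confidence $1-\delta$ costs $O(\log(1/\delta)/\epsilon)$ more samples. The lower bound holds even for randomized classifiers.*

For a fixed collection of finite breadth, chain length decides the remaining logarithm.

**Theorem 4.2** (Trichotomy). *As $\epsilon\to0$, with constants depending only on $\mathcal G$:*

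1. *If $\mathrm{cl}(\mathcal G)<\infty$, then $n_{\mathcal G}(d,\epsilon)=\Theta(d\log(1/\epsilon)/\epsilon)$.*
2. *If $\mathrm{br}(\mathcal G)<\mathrm{cl}(\mathcal G)=\infty$, then $n_{\mathcal G}(d,\epsilon)=\Theta(d\log^2(1/\epsilon)/\epsilon)$.*
3. *If $\mathrm{br}(\mathcal G)=\infty$, then $\Omega(d/\epsilon^2)\le n_{\mathcal G}(d,\epsilon)\le O(d\log(1/\epsilon)/\epsilon^2)$.*

Both theorems follow from Theorem 3.1 and the next two lemmas.

**Lemma 4.3** (Learning from ensembles). *Let $\epsilon\le1/2$, $K=K(\mathcal G,\epsilon/2)$, and $v=\max\{1,\mathrm{VC}(\mathcal G)\}$. If $\mathcal C$ has VC dimension at most $d$, then a $(\mathcal C,\mathcal G,\epsilon)$-multigroup selective classifier can be learned with probability $1-\delta$ from*
$$O\Big(\frac{(Kd+v)\log(1/\epsilon)+\log(1/\delta)}{\epsilon}\Big)\ \text{ samples.}$$

This sample may be too small to estimate abstention rates to within $\epsilon$. The learner therefore builds one ensemble, and then a second one for what the first leaves uncovered. On the sample, their union gains against any rule roughly twice what it loses. Estimates within a constant factor then suffice.

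**Definition 4.1** (Ladder). A $(k,N,\epsilon)$-*ladder*, for an integer $N\ge2^{10}$, consists of groups $g_i\in\mathcal G$, points $z_i\in g_i$, and weights $m_i\ge16\epsilon$ for $i\in[k]$, such that
$$N\sum_i m_i\le1\qquad\text{and}\qquad\sum_{i:\,z_j\in g_i}\frac{m_j}{m_i}\le2\quad\text{for every }j.$$

**Lemma 4.4** (Ladders are hard). *If $\mathcal G$ is defined by attributes and has a $(k,N,\epsilon)$-ladder, then for every integer $r\ge1$,*
$$n_{\mathcal G}(2r+1,\epsilon)\ge\frac{kr\ln N}{600\,\epsilon},$$
*even if the learner may output a randomized classifier.*

The hard instance hides one reliable concept in each $g_i$ among slightly noisy decoys. The last condition of Definition 4.1 prevents answers given for one group from serving many others.

### 4.1 The rates in action

**Corollary 4.5.** *For $1\le s\le\epsilon^{-1/2}$, the following hold with universal constants.*

| Groups | Breadth | $n_{\mathcal G}(d,\epsilon)$ |
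|---|---|---|
| $s$ disjoint groups, or $\{x_a=1\}$ for $s$ binary attributes | $s$ | $\Theta(sd\log(1/\epsilon)/\epsilon)$ |
| All thresholds $\{x_a\le t\}$ on $s$ real attributes | $s$ | $\Theta(sd\log^2(1/\epsilon)/\epsilon)$ |
| All intervals $\{t\le x_1\le t'\}$, or all quadrants $\{x_1\le t,\ x_2\le t'\}$ | $\infty$ | $\tilde\Theta(d/\epsilon^2)$ |

The first two rows attain the two sides of Theorem 4.1. In this range, neither side can be improved as a function of breadth. The last two rows show a price of intersectionality: protecting thresholds on two attributes separately takes about $d/\epsilon$ samples, while protecting their intersections takes about $d/\epsilon^2$.

### 4.2 Fair abstention from reliable learning

A *positive reliable learner* for $\mathcal C$ with accuracy $\beta$ outputs, with high probability, a set whose false positive probability is at most $\beta$. Its false negative probability is at most $\beta$ above that of any $c\in\mathcal C$ with no false positives [KKM12].

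Casacuberta and Kanade ask whether one can avoid a weak agnostic learner for $\mathcal C\cdot\mathcal G=\{c\cap g\}$, and whether a primitive weaker than agnostic learning suffices when $\mathcal G$ is large. For their definition as stated, a short argument shows that reliable learning of $\mathcal C$ is enough.

**Theorem 4.6.** *With $O(1/\epsilon)$ calls to a positive reliable learner for $\mathcal C$ at accuracy $\Theta(\epsilon^2)$, one can efficiently construct a classifier that satisfies Definition 2.1 for all $\mathcal G$ simultaneously. Conversely, if $\mathcal X\in\mathcal G$, one call to a $(\mathcal C,\mathcal G,\epsilon)$-multigroup selective learner gives a positive reliable learner for $\mathcal C$ with accuracy $7\epsilon$.*

**Remark 4.1** (The local benchmark). The proof of [CK25, Theorem 4.1] gives more than their definition requires. On $g$ it competes with every rule that is reliable *within $g$*. For such a rule $A$, the set $g\cap A$ is a reliable rule over $\mathcal C\cdot\mathcal G$. Our upper bounds never use closure under complement, so they apply to this benchmark with $d$ replaced by $\mathrm{VC}(\mathcal C\cdot\mathcal G)=O(d+\mathrm{VC}(\mathcal G))$. The lower bounds apply unchanged. In particular, Theorem 4.2 holds for the local benchmark whenever $\mathrm{VC}(\mathcal G)<\infty$. The proof of Theorem 4.6 shows that the local problem is equivalent to positive reliable learning of $\mathcal C\cdot\mathcal G$.

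## 5 Conclusion and Future Work

The sample cost of fair abstention is governed by how many groups can be isolated from one another. We leave three questions open.

**The last logarithm.** For infinite breadth our bounds differ by $\log(1/\epsilon)$. We have not determined which collections incur this factor.

**Finding small ensembles efficiently.** The proof of Theorem 3.2 gives no efficient procedure. Can an oracle-efficient learner attain Theorem 4.1 for every implicitly given collection of small breadth?

**Specific concept classes.** Our bounds hold for each $\mathcal G$ and the hardest $\mathcal C$ of a given dimension. It would be interesting to characterize the cost of each pair $(\mathcal C,\mathcal G)$.

## A Deferred Proofs from Section 3

### A.1 Small committees

*Proof of Theorem 3.2.* We induct on the least integer $t\ge0$ with $s/\alpha\le2^t$. If $t=0$, take $I=\emptyset$. A voter with an exposed candidate has breadth at least one, which happens with probability at most $s\le\alpha$. Now let $t\ge1$ and $k=\lfloor28s/\alpha\rfloor$.

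**1. A lottery.** Draw $j_0,\dots,j_k$ independently from any distribution on $J$, and fix a voter $\mathcal F$. Consider the indices $a$ for which $j_a$ is exposed for $(\mathcal F,\{j_{a'}:a'\ne a\})$. These candidates, together with the sets witnessing their exposure, form an identity pattern. So there are at most $\mathrm{br}(\mathcal F)$ such indices.

By symmetry, as in the sampling lemma of [GW01], $j_0$ is exposed for $(\mathcal F,\{j_1,\dots,j_k\})$ with probability at most $s/(k+1)\le\alpha/28$ when $\mathcal F$ is also random. The minimax theorem therefore gives a distribution $\Lambda$ on committees of size at most $k$ such that
$$q_{\mathcal F}(j):=\Pr_{I\sim\Lambda}[j\text{ is exposed for }(\mathcal F,I)]$$
satisfies $\mathbb E_{\mathcal F}[q_{\mathcal F}(j)]\le\alpha/28$ for every $j$. Let $T_{\mathcal F}=\{j:q_{\mathcal F}(j)\le1/14\}$. By Markov's inequality,
$$\Pr_{\mathcal F}[j\notin T_{\mathcal F}]\le\alpha/2\qquad\text{for every }j.\tag{1}$$

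**2. The residual breadth.** Define the residual voter
$$\mathcal F^I=\{F\cap T_{\mathcal F}:F\in\mathcal F,\ F\cap I=\emptyset\}.$$
We claim that for each fixed $\mathcal F$,
$$\mathbb E_{I\sim\Lambda}[\mathrm{br}(\mathcal F^I)]\le\mathrm{br}(\mathcal F)/4.\tag{2}$$

Draw $I_1,\dots,I_8\sim\Lambda$ independently. Let $Z_\ell\subseteq T_{\mathcal F}$ be the point set of a largest identity pattern of $\mathcal F^{I_\ell}$, chosen as a function of $I_\ell$ alone. Each $z\in Z_\ell$ has a witness $F_{\ell,z}\in\mathcal F$ with
$$F_{\ell,z}\cap I_\ell=\emptyset,\qquad F_{\ell,z}\cap Z_\ell=\{z\}.$$
Keep the pair $(\ell,z)$ if $z$ is not exposed for $(\mathcal F,I_{\ell'})$ for any $\ell'\ne\ell$. Since $z\in T_{\mathcal F}$, this has probability at least $1-7/14=1/2$ conditionally on $I_\ell$.

Let $(\ell,z)$ and $(\ell',z')$ be distinct kept pairs. If $\ell=\ell'$, then $z\notin F_{\ell',z'}$ by the choice of witnesses. If $\ell\ne\ell'$, then again $z\notin F_{\ell',z'}$, because this set avoids $I_{\ell'}$ and $z$ is not exposed for $(\mathcal F,I_{\ell'})$. The kept pairs thus form an identity pattern of $\mathcal F$. Their expected number is at least $8\cdot\frac12\cdot\mathbb E_I[\mathrm{br}(\mathcal F^I)]$, which proves (2).

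**3. Recursion.** Averaging (2) over $\mathcal F$, we can fix $I$ with $|I|\le k$ and $\mathbb E_{\mathcal F}[\mathrm{br}(\mathcal F^I)]\le s/4$. Apply the induction hypothesis to $\mathcal F^I$ with parameters $s/4$ and $\alpha/2$. It gives a committee $I'$ of size at most $28s/\alpha$, so $|I\cup I'|\le56s/\alpha$.

If $j$ is exposed for $(\mathcal F,I\cup I')$, then either $j\notin T_{\mathcal F}$ or $j$ is exposed for $(\mathcal F^I,I')$. By (1) and the choice of $I'$, each event has probability at most $\alpha/2$. $\square$

*Proof of Lemma 3.3.* Draw a sequence of $m=\lceil1/\Delta\rceil\le2/\Delta$ independent points from $\mu$. Let $\omega_i$ be the first one that lies in $B_i$, if there is one. Define a random voter $\mathcal F=\{F_j:j\in J\}$ by
$$F_j=\{i\in J:\omega_i\text{ exists and lies in }g_j\}.$$
Replacing each $i$ by $\omega_i$ turns an identity pattern of $\mathcal F$ into one of $\mathcal G$, so $\mathrm{br}(\mathcal F)\le\mathrm{br}(\mathcal G)$. Let $I$ be given by Theorem 3.2 with $\alpha=1/8$, and put $B=\bigcup_{i\in I}B_i$. This set does not depend on the sampled sequence.

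Fix $j$. With probability at least $1-e^{-1}-1/8>1/2$, the point $\omega_j$ exists and $j$ is not exposed. On this event $j\in F_j$, so $F_j$ meets $I$, and some sampled point lies in $g_j\cap B$. A union bound gives $m\,\mu(g_j\cap B)\ge1/2$, and hence $\mu(g_j\cap B)\ge\Delta/4$. $\square$

### A.2 Small ensembles

*Proof of Theorem 3.1.* The families $\mathcal A$ and $\mathcal G$ have finitely many traces on the support of $\mu$, so all maxima below are attained.

**(a)** Start with $U=\emptyset$, and add any $A$ with $\mu(A\setminus U)>\eta$ for as long as one exists. There are at most $1/\eta$ steps.

**(b)** Call $\max_A\mu(g\cap A)-\mu(g\cap U)$ the *shortfall* of $g$, and let $A_g$ attain the maximum. Enlarging $U$ never increases a shortfall. By (a), $s$ sets bring all shortfalls down to $1/s$.

Suppose that all shortfalls are at most $\Delta$. For each group with shortfall above $\Delta/2$, taking one group per trace, the set $B_g=(g\cap A_g)\setminus U$ has mass at least $\Delta/2$. Apply Lemma 3.3 to these sets, and add $A_g$ to $U$ for each selected $g$. The sets $B_g$ avoid the old $U$, so every group with shortfall above $\Delta/2$ gains mass at least $\Delta/8$. All shortfalls are now at most $7\Delta/8$, and we have added at most $448s$ sets. Repeating this $\lceil\log_{8/7}(1/(s\eta))\rceil$ times proves (b).

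**(c)** We induct on $H$. Let $Y=\bigcup_{g\in\mathcal G}g$. If $Y=\emptyset$, which includes the case $H=0$, there is nothing to prove. Otherwise, let $U_0$ maximize $\mu(Y\cap U_0)$ among unions of at most $H$ members of $\mathcal A$.

For $i=1,2,\dots$, choose if possible a group $g_i\not\subseteq g_1\cup\dots\cup g_{i-1}$ and a set $A_i\in\mathcal A$ with $\mu(g_i\cap A_i)>\mu(g_i\cap U_{i-1})$. Put $U_i=U_{i-1}\cup A_i$. The process stops after $p\le H$ steps. Let $Y'=g_1\cup\dots\cup g_p$ and $V=A_1\cup\dots\cup A_p$.

We claim that $Y'\ne Y$. Otherwise $p\ge1$, and
$$\mu\big(Y\cap(U_0\setminus V)\big)\le\sum_{i=1}^p\mu\big(g_i\cap(U_{i-1}\setminus A_i)\big)<\sum_{i=1}^p\mu\big(g_i\cap(A_i\setminus U_{i-1})\big)\le\mu\big(Y\cap(V\setminus U_0)\big).$$
The first inequality holds because the $g_i$ cover $Y$. The second is the choice of $A_i$. The third holds because the sets $A_i\setminus U_{i-1}$ are disjoint subsets of $V\setminus U_0$. Thus $\mu(Y\cap V)>\mu(Y\cap U_0)$, contradicting the choice of $U_0$.

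Because the process stopped, every group not contained in $Y'$ has nonpositive shortfall for $U_p$. The groups contained in $Y'$ have chain length at most $H-1$, since any sequence of them as in Definition 2.2 can be extended by a group not contained in $Y'$. By induction they need at most $(H-1)H$ further sets. The total is at most $2H+(H-1)H=H(H+1)$. $\square$

## B Deferred Proofs from Section 4

### B.1 Learning from ensembles

We use the Vapnik–Chervonenkis relative deviation bounds [BBL05, Theorem 5.1]. Let $\mathcal E$ be a class of events with growth function $\Pi$, let $\mu$ be the empirical distribution of $n$ samples from $\mathcal D$, and put $\gamma=(\ln\Pi(2n)+\ln(8/\delta))/n$. With probability at least $1-\delta$, every $E\in\mathcal E$ satisfies
$$\mathcal D(E)-\mu(E)\le2\sqrt{\gamma\,\mathcal D(E)},\qquad\mu(E)-\mathcal D(E)\le2\sqrt{\gamma\,\mu(E)}.$$
Since $2\sqrt{\gamma a}\le a/4+4\gamma$, it follows that
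$$\mathcal D(E)\le\tfrac43\mu(E)+6\gamma,\qquad\mu(E)\le\tfrac43\mathcal D(E)+6\gamma.\tag{3}$$

*Proof of Lemma 4.3.* Let $\mathcal A$ be the family of rules with $\mu(A^{\rm flip})=0$ for the empirical distribution $\mu$. We first specify the rules that the learner must compete with. A VC class is separable in $L_1(\mathcal D)$, so the reliable rules have a countable dense subfamily $\mathcal A_0$. It suffices to verify Condition 2 of Definition 2.1 for $\mathcal A_0$, and almost surely $\mathcal A_0\subseteq\mathcal A$.

**The learner.** Apply Definition 3.1 with $\eta=\epsilon/2$ to $\mathcal A$, obtaining a union $U_1$. Apply it again to $\{A\setminus U_1:A\in\mathcal A\}$, obtaining a union $V$ disjoint from $U_1$. Then $U=U_1\cup V$ is a union of at most $2K$ members of $\mathcal A$.

Set $h(x)=1$ if $(x,1)\in U$. Otherwise set $h(x)=0$ if $(x,0)\in U$, and abstain in the remaining case. This classifier answers on all of $U$ and errs only on $U^{\rm flip}$.

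**Empirical surplus.** Fix $g\in\mathcal G$ and $A\in\mathcal A$. Write $E_-=g\cap(A\setminus U)$ and $E_+=g\cap(U\setminus A)$. Subtracting the common part from both sides of each ensemble guarantee gives
$$\mu\big(g\cap(U_1\setminus A)\big)\ge\mu\big(g\cap(A\setminus U_1)\big)-\tfrac\epsilon2\ge\mu(E_-)-\tfrac\epsilon2,$$
$$\mu\big(g\cap(V\setminus A)\big)\ge\mu(E_-)-\tfrac\epsilon2.$$
The two sets on the left partition $E_+$. Therefore
$$\mu(E_-)\le\tfrac12\mu(E_+)+\tfrac\epsilon2.\tag{4}$$

**Generalization.** Let $\mathcal E$ consist of all events of the forms $E_-$, $E_+$ and $U^{\rm flip}$, where $g\in\mathcal G$, $A$ is any rule, and $U$ is any union of at most $2K$ rules. Each event is determined by its form, one group, and $4K+2$ concepts. By the Sauer–Shelah lemma,
$$\Pi(2n)\le3\,(2en/d)^{(4K+2)d}\,(2en/v)^v.$$
Since $1\le K\le2/\epsilon$, the stated sample size with a large enough constant gives $\gamma\le\epsilon/30$. Assume that (3) holds. As $\mu(U^{\rm flip})=0$, the error of $h$ is at most $6\gamma\le\epsilon$. Combining (3) and (4),
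$$\mathcal D(E_-)\le\tfrac23\mu(E_+)+\tfrac23\epsilon+6\gamma\le\tfrac89\mathcal D(E_+)+\tfrac23\epsilon+10\gamma\le\mathcal D(E_+)+\epsilon.$$
Hence $\mathcal D(g\cap U)\ge\mathcal D(g\cap A)-\epsilon$ for all $g\in\mathcal G$ and $A\in\mathcal A$. $\square$

### B.2 Ladders are hard

*Proof of Lemma 4.4.* Let $\mathcal C$ consist of all sets of size at most $r$ and their complements. It cannot split $2r+2$ points into equal halves, so its VC dimension is at most $2r+1$.

**The distributions.** For each $i\in[k]$, form a *block* of $r$ rows, each with $N$ points that have the same group memberships as $z_i$. Take all these points distinct, and give each point of block $i$ mass $m_i/r$. Put the remaining mass on one further point $x_\star$, whose label is a fair coin.

Let $M=kr$ be the number of rows, and let $\rho=8\epsilon/M$. Since $m_i\ge16\epsilon$, every block point has mass at least $2\rho$. Under $\mathcal D_0$, every block point $x$ has $\mathcal D_0(x,0)=\rho$. A vector $\theta\in[N]^M$ selects one point in each row. The distribution $\mathcal D_\theta$ agrees with $\mathcal D_0$, except that selected points always have label $1$.

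**What success requires.** Suppose that $h$ satisfies Definition 2.1 under $\mathcal D_\theta$, averaging over its own coins if it is randomized. Let $u(x)$ be the probability that $h$ answers at $x$. Write $u_j$ for the sum of $u$ over block $j$, and $S_\theta$ for its sum over the selected points.

Any prediction in $[0,1]$ at an unselected block point contributes error at least $\rho$. Hence
$$\sum_ju_j-S_\theta\le\epsilon/\rho=M/8.\tag{5}$$
Any prediction at $x_\star$ has conditional loss $1/2$, so the mass answered there is at most $2\epsilon$.

The selected points of block $i$, paired with $c_0=\emptyset$, form a reliable rule of mass $m_i$ inside $g_i$. Condition 2 therefore gives
$$\sum_{j:\,z_j\in g_i}\frac{m_j}{r}\,u_j\ge m_i-3\epsilon\ge\frac{13}{16}m_i.$$
Divide by $m_i$, sum over $i$, and use the last condition of Definition 4.1. This yields $\sum_ju_j\ge13M/32$. Together with (5) and $S_\theta\le M$, it shows that success implies the event
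$$E_\theta=\Big\{\sum_ju_j\le\tfrac98M\ \text{ and }\ S_\theta\ge\tfrac14M\Big\}.$$

**The event is unlikely under $\mathcal D_0$.** Let $P_0$ and $P_\theta$ be the laws of the $n$ samples and the learner's coins under $\mathcal D_0$ and $\mathcal D_\theta$. Run the learner under $P_0$, and draw $\theta$ uniformly and independently.

Condition on an output with $\sum_ju_j\le9M/8$. Then $S_\theta$ is a sum of $M$ independent variables in $[0,1]$, and $\mathbb E[S_\theta]\le9M/(8N)$. The Chernoff bound $\Pr[S\ge t]\le(e\,\mathbb E[S]/t)^t$ and $N\ge2^{10}$ give
$$\mathbb E_\theta[P_0(E_\theta)]\le(13/N)^{M/4}\le N^{-0.15M}.\tag{6}$$

**Change of measure.** Writing $w_x$ for the mass of $x$, we have
$$\sum_{\omega}\frac{\mathcal D_\theta(\omega)^2}{\mathcal D_0(\omega)}=1+\sum_{x\text{ selected}}\frac{w_x\rho}{w_x-\rho}\le1+2M\rho=1+16\epsilon.$$
By Cauchy–Schwarz, $P_\theta(E_\theta)^2\le e^{16\epsilon n}P_0(E_\theta)$. A successful learner has $P_\theta(E_\theta)\ge2/3$ for every $\theta$. Averaging over $\theta$ and using (6),
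$$16\epsilon n\ge0.15M\ln N-\ln(9/4)\ge0.03M\ln N.$$
This gives $n\ge M\ln N/(600\epsilon)$. $\square$

### B.3 The rates

Throughout, we apply Lemma 4.4 with $r=\lfloor(d-1)/2\rfloor\ge d/4$.

*Proof of Theorem 4.1.* If $\mathrm{br}(\mathcal G)\le1/\epsilon$, then Theorem 3.1(b) gives $K(\mathcal G,\epsilon/2)=O(bL)$. Since $\mathrm{VC}(\mathcal G)\le b$, Lemma 4.3 gives the upper bound.

Otherwise $b=1/\epsilon$ and $L=1$. In the proof of Lemma 4.3, take $U$ from Theorem 3.1(a) instead. It uses at most $2/\epsilon$ rules and has $\mu(A\setminus U)\le\epsilon/2$ for every $A\in\mathcal A$. Apply (3) to the events $A\setminus U$ and $U^{\rm flip}$, which involve no groups. With $O(d\log(1/\epsilon)/\epsilon^2+\log(1/\delta)/\epsilon)$ samples we have $\gamma\le\epsilon/30$, so both events have $\mathcal D$-mass at most $\epsilon$. This implies Definition 2.1 for every $\mathcal G$.

For the lower bound, take an identity pattern of size $k=\min\{\mathrm{br}(\mathcal G),\lfloor2^{-14}/\epsilon\rfloor\}$. Set $m_i=16\epsilon$ and $N=\lfloor1/(16k\epsilon)\rfloor\ge2^{10}$. This is a ladder. Moreover $2^{-15}b\le k\le b$, and so $L\le\log(32(N+1))\le2\log N$. Lemma 4.4 completes the proof. $\square$

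*Proof of Theorem 4.2.* Case 3 is Theorem 4.1. When the breadth is finite, $L=\Theta(\log(1/\epsilon))$, so Theorem 4.1 also gives the lower bound in case 1 and the upper bound in case 2. The upper bound in case 1 follows from Theorem 3.1(c) and Lemma 4.3.

For the lower bound in case 2, let $T=\lfloor\frac14\log(1/\epsilon)\rfloor$ and $N=\lfloor\epsilon^{-1/4}/16\rfloor$. Choose groups $g_1,\dots,g_T$ and points $z_i\in g_i\setminus(g_1\cup\dots\cup g_{i-1})$, and set $m_i=2^{i+3}\epsilon$. Since $z_j\in g_i$ implies $i\ge j$,
$$\sum_{i:\,z_j\in g_i}\frac{m_j}{m_i}\le\sum_{i\ge j}2^{j-i}\le2,\qquad\sum_im_i\le16\epsilon^{3/4}.$$
For small $\epsilon$ this is a $(T,N,\epsilon)$-ladder, and $T\ln N=\Omega(\log^2(1/\epsilon))$. $\square$

*Proof of Corollary 4.5.* Since $s\le\epsilon^{-1/2}$, we have $\log(2/(s\epsilon))=\Theta(\log(1/\epsilon))$. In the first row, $\mathrm{br}(\mathcal G)=|\mathcal G|=s$. The lower bound is Theorem 4.1, and the upper bound is Lemma 4.3 with $K\le|\mathcal G|$.

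In the second row, two thresholds on the same attribute are nested, so the breadth is at most $s$. Theorem 4.1 gives the upper bound. Take $T$ and $N$ as in the previous proof. For $a\in[s]$ and $t\in[T]$, let $g_{a,t}=\{x_a\le t\}$ and $m_{a,t}=2^{t+3}\epsilon$. Let $z_{a,t}$ have attribute $a$ equal to $t$ and all other attributes equal to $T+1$. Then $z_{a,t}\in g_{a',t'}$ exactly when $a=a'$ and $t\le t'$, which also shows that the breadth equals $s$. The total weight is at most $16s\epsilon^{3/4}\le16\epsilon^{1/4}$. This is an $(sT,N,\epsilon)$-ladder, and Lemma 4.4 gives the lower bound.

In the third row, intervals isolate arbitrarily many points of a line, and quadrants isolate arbitrarily many points of the form $(t,-t)$. The breadth is infinite, and Theorem 4.1 applies. $\square$

### B.4 Fair abstention from reliable learning

*Proof of Theorem 4.6.* Call a concept *pure* if it has no false positives under $\mathcal D$. We condition on the success of all calls and estimates, dividing the failure probability among them.

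**From reliable learning.** Let $T=\lceil4/\epsilon\rceil$, $\beta=\epsilon/(2T)$, and $W=\emptyset$. Repeat the following at most $T$ times.

1. Estimate $\mathcal D_{\mathcal X}(\mathcal X\setminus W)$ to within $\epsilon/8$, and stop if the estimate is at most $3\epsilon/8$.
2. Otherwise this mass is at least $\epsilon/4$. By rejection sampling, run the reliable learner with accuracy $\beta$ on $\mathcal D$ conditioned on $\mathbf x\notin W$. Add its output $f$ to $W$.

A pure concept $c$ remains pure after conditioning. So in each round, before $W$ is updated,
$$\Pr[\mathbf x\in f\setminus W,\ \mathbf y=0]\le\beta,\qquad\mathcal D_{\mathcal X}(f\setminus W)\ge\mathcal D_{\mathcal X}(c\setminus W)-\beta.$$
If all $T$ rounds run, one of the disjoint increments $f\setminus W$ has mass at most $\epsilon/4$. The final $W$ then has $\mathcal D_{\mathcal X}(c\setminus W)\le\epsilon/4+\beta\le\epsilon/2$ for every pure $c$. The same bound holds if we stop early. The false positive probability of $W$ is at most $T\beta=\epsilon/2$.

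Repeat the procedure with the labels exchanged to obtain $W'$. Predict $1$ on $W$, predict $0$ on $W'\setminus W$, and abstain elsewhere. The error is at most $\epsilon$, and the classifier abstains on at most $\epsilon$ of the mass on which any reliable rule answers. This gives Definition 2.1 for every $\mathcal G$.

**To reliable learning.** Obtain $\mathcal D'$ from $\mathcal D$ by changing each label $0$ to $1$ with probability $1/2$. Pure concepts remain pure. Learn $h$ under $\mathcal D'$, and output $f=\{x:h(x)\ne\,?,\ h(x)\ge1/2\}$.

Under $\mathcal D'$, label $1$ has conditional probability at least $1/2$ everywhere. Predictions below $1/2$ therefore have conditional loss at least $1/2$, so they occupy mass at most $2\epsilon$. Also $\Pr_{\mathcal D'}[\mathbf x\in f,\mathbf y=0]\le2\epsilon$, so the false positive probability of $f$ under $\mathcal D$ is at most $4\epsilon$.

For every pure $c$, Condition 2 with $g=\mathcal X$ shows that $h$ answers on mass at least $\mathcal D_{\mathcal X}(c)-\epsilon$. Hence
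$$\Pr_{\mathcal D}[\mathbf x\in f,\ \mathbf y=1]\ge\mathcal D_{\mathcal X}(c)-7\epsilon,$$
which is the required bound on false negatives.

**The local benchmark.** Run the first reduction with $\mathcal C\cdot\mathcal G$ in place of $\mathcal C$. In the second, if $c\cap g$ is pure, the local guarantee on $g$ shows that $h$ answers on mass at least $\mathcal D_{\mathcal X}(c\cap g)-\epsilon$. The rest of the argument is unchanged. $\square$
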